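# A second-order barrier for the approximation of polyhedral differential inclusions with delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the best order, uniform in the delay $h$, with which piecewise polynomials can solve Bolza problems for second-order polyhedral delay differential inclusions. Suppose that the inclusion has nonempty values, the cost is Lipschitz, and the history and an optimal arc have bounded second derivatives. Then $N$ coefficients per coordinate give an error $O(N^{-2})$ in cost and constraint residual. For every $p>2$ we construct such a problem in $\mathbb R^4$, with constant rational coefficients and no state constraints, for which the error is at least $ch^4N^{-p}$ whenever $h\le 1/(2\log_2 2N)$. This holds for every choice of knots and degrees. For a class of monotone problems with piecewise cubic histories, the worst-case error is instead $\exp(-\Theta(\log^2N))$.

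**Key words:** Polyhedral, delay differential inclusion, discrete approximation, order barrier, free-knot spline

## 1. Introduction

Discrete approximation is used both to derive optimality conditions for differential inclusions and to solve them numerically. Demir Sağlam and Mahmudov [2] apply it to second-order polyhedral inclusions with a constant delay. They replace derivatives by forward differences, write the Euler–Lagrange conditions of the resulting discrete problem, and pass formally to the limit to find sufficient conditions for the continuous one. Their scheme is consistent to first order, and they give no error estimate. Since the data are polyhedral and the coefficients are constant, one might expect adaptive meshes and high degrees to do far better. We determine how much better they can do.

The paper [5] proves first-order estimates for Euler approximations of Lipschitz inclusions, and [8] establishes convergence of discrete approximations in the presence of a delay. The closest earlier result is due to Veliov [12]. For linear inclusions without delay he obtains second-order accuracy, and shows that single-step schemes of the type he considers cannot in general exceed it. That barrier belongs to a class of schemes. The paper [9] gains accuracy for linear Mayer problems by enlarging the set of discrete controls, and finitely many switchings can always be resolved by placing knots at them.

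Other lower bounds use data of growing complexity. The paper [4] uses networks of growing size to obtain hardness results for flows over time. The paper [7] proves that Lipschitz differential equations can have polynomial-space complete solutions, with a right-hand side that encodes Boolean formulas. We are not aware of an order barrier for problems with fixed polyhedral coefficients that survives a free choice of knots and degrees.

Our aim is to prove such a barrier and to show that its order is exactly two. It concerns estimates that are uniform in the delay, or whose constants grow subexponentially in $1/h$. It bounds the size of an approximate solution, and makes no claim about the time needed to compute the optimal value alone.

The construction borrows three ideas. Convex dynamic problems can have a prescribed optimal policy, as shown by Boldrin and Montrucchio [1]. Iterated piecewise linear maps create oscillations that force large approximants, as in Telgarsky [11]. Sawtooth functions of rapidly decreasing height arise from interpolating a parabola, as in Yarotsky [13]. What is needed in addition is a waveform that keeps its second derivative bounded and splits into $b$ copies of itself at each delay, while losing only a factor of order $b^2$ in height. This factor is the source of the exponent two.

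The paper is organized as follows.

In Section 2, the problem is stated, and the size and error of an approximate solution are defined.

In Section 3, the error bound $O(N^{-2})$ is proved uniformly in the delay.

In Section 4, a problem with a self-similar optimal arc is constructed. This arc satisfies the sufficient conditions of [2] with a bounded multiplier.

In Section 5, this problem is used to exclude every order greater than two.

In Section 6, matching upper and lower bounds of the form $\exp(-c\log^2N)$ are obtained for monotone inclusions.

## 2. Necessary concepts and problem statements

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum norm, and $s_+=\max\{s,0\}$. Let
$$F(x,v_1,v_2)=\{v:\ A_0x+A_1v_1+A_2v_2-Bv\le d\}$$
be a polyhedral set-valued mapping with constant matrices. We study the problem of [2] with horizon $1$ and delay $0<h\le1$:
$$
(PC_d)\qquad
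\begin{aligned}
&\text{minimize } J[x]=\int_0^1f(x(t),t)\,dt+\varphi_0(x(1)),\\
&x''(t)\in F(x(t),x'(t),x(t-h))\quad\text{a.e. } t\in[0,1],\\
&x=\alpha\text{ on }[-h,0),\quad x(0)=\beta,\quad x(t)\in P(t),\quad x(1)\in\Omega .
\end{aligned}
$$
The initial velocity is free. The optimal value is denoted by $J^*$. We use the following hypotheses.

**(H1)** The values of $F$ are nonempty. The functions $\varphi_0$ and $f(\cdot,t)$ are Lipschitz, with a constant independent of $t$.

**(H2)** We have $\alpha\in W^{2,\infty}([-h,0])$ and $\alpha(0)=\beta$, and there is an optimal arc $\tilde x\in W^{2,\infty}([0,1])$. Both functions and their first two derivatives are bounded by $K$.

Put $\rho(x,v_1,v_2,v)=\operatorname{dist}(v,F(x,v_1,v_2))$. This function is convex because the graph of $F$ is convex. Under (H1) it is also Lipschitz. Indeed, by Hoffman's theorem [6], the distance to a nonempty polyhedron $\{v:-Bv\le c\}$ is at most a constant, depending only on $B$, times the largest violation of its inequalities.

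An *arc* is a function $y\in W^{2,1}([0,1])$, extended by $\alpha$ to $[-h,0)$. Its *residual* and *error* are
$$
\begin{aligned}
\operatorname{res}(y)={}&|y(0)-\beta|+\int_0^1\rho\big(y(t),y'(t),y(t-h),y''(t)\big)dt\\
&+\sup_t\operatorname{dist}(y(t),P(t))+\operatorname{dist}(y(1),\Omega),\\
e(y)={}&\max\{\operatorname{res}(y),\ J[y]-J^*\}.
\end{aligned}
$$

The *size* of a piecewise polynomial function is $\sum(1+d_i)$, where $d_i$ is its degree on the $i$-th piece. The quantity to be estimated is
$$E_h(N)=\inf\{e(y):\ y\text{ is a piecewise polynomial arc of size at most }N\}.$$
Knots and degrees may depend on the problem in any way. Thus a lower bound on $E_h(N)$ applies to every method that returns such an arc.

We use one elementary fact about size:

**(S)** *If a scalar piecewise polynomial, continuous or not, is alternately below and above a constant at $m$ increasing points, then its size is at least $m$.*

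This holds because a piece of degree $d_i$ contains at most $d_i+1$ of the points.

## 3. Second-order approximation of delay differential inclusions

The upper bound comes from positive averaging, which preserves a convex inclusion with constant coefficients. The kernel is a standard one of Jackson type; see [3].

**Theorem 3.1** *Assume (H1) and (H2). There is a constant $C$, depending only on $F$, $K$ and the Lipschitz constants of the cost, such that for all $0<h\le1$ and $N\ge1$:*

*(i) some polynomial $y$ of degree less than $N$ has $e(y)\le CN^{-2}$, and hence $E_h(N)\le CN^{-2}$;*

*(ii) if $A_1=0$, some cubic spline $y$ on the uniform grid of step $1/N$ has $e(y)\le CN^{-2}$.*

**Proof** We first extend the optimal arc. Put $D(t)=\tilde x(t-h)$ on $[0,1]$ and extend $D$ by constants to $\mathbb R$. Then $D$ is continuous and $D'$ has total variation at most $C$.

For $i=0,1$, let $u_i$ be the element of least norm in $F(\tilde x(i),\tilde x'(i),D(i))$, so that $|u_i|\le C$. Continue $\tilde x|_{[0,1]}$ as a $C^1$ function with acceleration $u_0$ to the left of $0$ and $u_1$ to the right of $1$. Multiply it by a fixed smooth cutoff that equals $1$ on $[-1/2,3/2]$ and is supported in $[-1,2]$. Call the result $X$. Then $|X''|\le C$, and since $\rho$ is Lipschitz,
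$$r(t):=\rho(X(t),X'(t),D(t),X''(t))\le C\operatorname{dist}(t,[0,1])\quad\text{a.e. on }\mathbb R. \tag{3.1}$$

(i) Let $\nu=2\lfloor (N-1)/8\rfloor+1$ and let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Let $\Phi$ be the probability density on $[-2,2]$ proportional to $(T_\nu(s/2)/s)^4$. On that interval it is an even polynomial of degree less than $N$.

The quantity $|T_\nu(s/2)|=|\sin(\nu\arcsin(s/2))|$ is at most $\min\{1,\nu|s|\}$, and is at least $\nu|s|/\pi$ for $|s|\le1/\nu$. So the normalizing integral is at least $c\nu^3$, and
$$\mu:=\int s^2\Phi(s)\,ds\le C\nu^{-2}\le CN^{-2}.$$

Put $y=\Phi*X$ on $[0,1]$. Since $X$ is supported in $[-1,2]$, this is a polynomial of degree less than $N$. As $\Phi$ is even, estimating symmetric second differences gives
$$\|y-\tilde x\|_{L^\infty(0,1)}\le C\mu,\qquad \|\Phi*D-D\|_{L^1}\le C\mu. \tag{3.2}$$
Convolution commutes with differentiation, so Jensen's inequality and (3.1) give
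$$\int_0^1\rho(y,y',\Phi*D,y'')\,dt\le\int_0^1\Phi*r\,dt\le C\int\Phi(s)\int_0^1\operatorname{dist}(t-s,[0,1])\,dt\,ds\le C\mu .$$
By (3.2), replacing $\Phi*D$ first by $D$ and then by $y(\cdot-h)$ changes the left side by at most $C\mu$. The first estimate in (3.2) also controls the cost and the other terms of the residual.

(ii) Let $\delta=1/N$, and let $\chi_k$ be the hat function of height $1$ at $k\delta$ with support of length $2\delta$. Define
$$(\mathcal Ku)(t)=\sum_k\chi_k(t)\,\delta^{-1}\!\int\chi_k(s)u(s)\,ds .$$
This averages $u$ against a probability density with mean $t$ and support in $[t-2\delta,t+2\delta]$.

Let $y$ be the cubic spline with coefficient $X(k\delta)$ at the B-spline centered at $k\delta$. Then $y''$ interpolates the central second differences of $X$ linearly, that is, $y''=\mathcal KX''$. Both $y-X$ and $\mathcal KX-X$ are uniformly $O(\delta^2)$.

For a ramp $u(t)=(t-\tau)_+$, the difference $\mathcal Ku-u$ is bounded by $2\delta$ and vanishes for $|t-\tau|>2\delta$. Integrating against the measure $dD'(\tau)$ gives $\|\mathcal KD-D\|_{L^1}\le C\delta^2$. By (3.1), $\int_0^1\mathcal Kr\le C\delta^2$.

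Since $A_1=0$, the function $\rho$ does not depend on the velocity. The argument of (i) now applies with $\mathcal K$ in place of convolution. □

## 4. A polyhedral problem with a self-similar optimal arc

Let $S$ be the quadratic B-spline supported on $[0,3]$. On the three unit intervals it equals $s^2/2$, $\ 3/4-(s-3/2)^2$ and $(3-s)^2/2$. Our waveform is
$$w(\tau)=\big(S(\tau+2),\,S(\tau+1),\,S(\tau)\big).$$
It is $C^1$, is supported on $[-2,3]$, and satisfies $|w''|_1\le4$. On $[0,1]$ it equals $\big((1-\tau)^2/2,\ 1/2+\tau-\tau^2,\ \tau^2/2\big)$. For $\tau\le0$ we have $w_3=0$ and $w_1\ge w_2\ge0$. For $\tau\ge1$ we have $w_1=0$ and $w_3\ge w_2\ge0$.

To a scalar or vector polynomial $q$ of degree at most two we associate the linear map
$$\hat q(y)=\big(q(0)-\tfrac12q'(0)\big)y_1+\big(q(0)+\tfrac12q'(0)\big)y_2+\big(q(1)+\tfrac12q'(1)\big)y_3 .$$
Its middle coefficient also equals $q(1)-\frac12q'(1)$. Direct substitution gives
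$$
\hat q(w(\tau))=
\begin{cases}
q(0)(w_1+w_2)-\frac12q'(0)(w_1-w_2),&\tau\le0,\\
q(\tau),&0\le\tau\le1,\\
q(1)(w_2+w_3)+\frac12q'(1)(w_3-w_2),&\tau\ge1.
\end{cases} \tag{4.1}
$$

Fix an integer $b\ge2$ and put
$$\Lambda=\frac1{30},\qquad a=\frac{1}{3000\,b^2},\qquad g(\tau)=a\sum_{i=0}^{b-1}w(5b\tau-5i-2).$$
Thus $g$ consists of $b$ adjacent small copies of $w$ and vanishes outside $(0,1)$. It is $C^1$, and $|g''|_1\le100ab^2=\Lambda$.

On each cell $[l_j,r_j]=[(j-1)/(5b),\,j/(5b)]$, $1\le j\le5b$, the function $g$ equals a quadratic $q_j$. Let $d_j(\tau)$ be the distance from $\tau$ to this cell. Since $|g''-q_j''|_1\le2\Lambda$,
$$|g(\tau)-q_j(\tau)|_1\le\Lambda d_j(\tau)^2,\qquad |g'(\tau)-q_j'(\tau)|_1\le2\Lambda d_j(\tau). \tag{4.2}$$
Set
$$\gamma_j(\tau)=\Lambda\big[\tau(1-\tau)-(\tau-l_j)(\tau-r_j)\big],\qquad q_0=0,\quad\gamma_0=0,$$
and define a polyhedral convex function on $\mathbb R^3\times\mathbb R^3$ by
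$$W(x,y)=\max_{0\le j\le5b}\big\{|x-\hat q_j(y)|_1+\hat\gamma_j(y)\big\}. \tag{4.3}$$

The next lemma says that, given $y=w(\tau)$, the function $W$ has a sharp minimum at $x=g(\tau)$, while its dependence on $y$ is weak. The constant $1/6$ does not depend on $b$.

**Lemma 4.1** *Let $H\ge0$, $\tau\in\mathbb R$ and $(\bar x,\bar y)=(Hg(\tau),Hw(\tau))$. Let $j$ be the index of a cell containing $\tau$, or $j=0$ if $\tau\notin[0,1]$. Then*
$$\bar x=\hat q_j(\bar y),\qquad W(\bar x,\bar y)=\hat\gamma_j(\bar y), \tag{4.4}$$
*and for all $x,y\in\mathbb R^3$,*
$$W(x,y)-W(\bar x,\bar y)\ge|x-\bar x|_1-\tfrac16|y-\bar y|_1 . \tag{4.5}$$

**Proof** By homogeneity, it suffices to prove (4.4) for $H=1$. The first equality follows from (4.1). For the second, we show that the index $j$ attains the maximum in (4.3).

Suppose that $\tau\in[l_j,r_j]$. Then $(\tau-l_j)(\tau-r_j)\le0$. For $i\ge1$ with $i\ne j$, we have $(\tau-l_i)(\tau-r_i)\ge d_i(\tau)^2$. So (4.2) gives
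$$\gamma_j(\tau)-\gamma_i(\tau)\ge\Lambda d_i(\tau)^2\ge|g(\tau)-q_i(\tau)|_1 .$$
For $i=0$, recall that $g$ and $g'$ vanish at $0$ and $1$. Hence
$$|g(\tau)|_1\le\tfrac\Lambda2\min\{\tau,1-\tau\}^2\le\Lambda\tau(1-\tau)\le\gamma_j(\tau).$$

Suppose now that $\tau\notin[0,1]$, so that $g(\tau)=0$. Fix $i\ge1$ and $\sigma\in\{-1,1\}^3$, and put $q=\gamma_i+\langle\sigma,q_i\rangle$. By (4.2) at the point $0$,
$$q(0)\le-\Lambda l_ir_i+\Lambda l_i^2\le0,\qquad q'(0)\ge\Lambda(1+l_i+r_i)-2\Lambda l_i\ge0 .$$
Symmetrically, $q(1)\le0$ and $q'(1)\le0$. Thus $\hat q(w(\tau))\le0$ by (4.1). Maximizing over $\sigma$ shows that the $i$-th term of (4.3) is nonpositive. This proves (4.4).

At the points $0$ and $1$ we have $|q_j|_1\le\Lambda$, $|q_j'|_1\le2\Lambda$, $|\gamma_j|\le\Lambda$ and $|\gamma_j'|\le3\Lambda$. Therefore
$$|\hat q_j(z)|_1+|\hat\gamma_j(z)|\le(2\Lambda+\tfrac52\Lambda)|z|_1\le\tfrac16|z|_1 . \tag{4.6}$$
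Keeping only the $j$-th term of $W(x,y)$ and using (4.4), we obtain
$$W(x,y)-W(\bar x,\bar y)\ge|x-\bar x-\hat q_j(y-\bar y)|_1+\hat\gamma_j(y-\bar y).$$
Now (4.5) follows from (4.6). □

For an interval $I=[t_0,t_0+\ell]$, put $w_I(t)=w\big(5(t-t_0)/\ell-2\big)$. This function is supported on $I$. The *children* of $I$ are the $b$ equal parts of the central fifth of $I+h$.

Let $\mathcal I_0$ consist of the interval $I^0=[-h/2,0]$, and let $\mathcal I_{k+1}$ consist of the children of the members of $\mathcal I_k$. Then $\mathcal I_k$ has $b^k$ members. They have disjoint interiors, lie in $[kh-h/2,kh]$, and have length $\ell_k=(h/2)(5b)^{-k}$. Define
$$\xi(t)=h^2\sum_{k\ge0}a^k\sum_{I\in\mathcal I_k}w_I(t),\qquad -h\le t\le1 .$$
This function is $C^1$. Since $25ab^2<1$, it satisfies $|\xi''|_1\le400$.

Write the state in $\mathbb R^4$ as $(x_0,\eta)$ with $\eta\in\mathbb R^3$, and consider
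$$
(Q_b)\qquad
\begin{aligned}
&\text{minimize } J=x_0(1)-2\int_0^1x_0(t)\,dt,\\
&x_0''(t)\ge W(\eta(t),\eta(t-h))\quad\text{a.e. } t\in[0,1],\\
&(x_0,\eta)=(0,\,h^2w_{I^0})\quad\text{on }[-h,0].
\end{aligned}
$$
This is an instance of $(PC_d)$ with $P(t)=\Omega=\mathbb R^4$ and $A_1=0$. The mapping $F$ has nonempty values. It is given by $8(5b+1)$ rational inequalities that do not depend on $h$. The history has at most six polynomial pieces.

Let $\tilde x=(\tilde x_0,\xi)$, where $\tilde x_0''(t)=W(\xi(t),\xi(t-h))$ and $\tilde x_0(0)=\tilde x_0'(0)=0$. Put $\omega(t)=t(1-t)$.

**Theorem 4.2** *The arc $\tilde x$ is optimal for $(Q_b)$, and (H1), (H2) hold with constants independent of $h$. Every arc $y=(y_0,\eta)$ satisfies*
$$J[y]-J^*+\operatorname{res}(y)\ \ge\ \frac12\int_0^1\omega(t)\,|\eta(t)-\xi(t)|_1\,dt . \tag{4.7}$$

**Proof** Let $U$ be the union of all intervals of all generations, and put $z=\eta-\xi$. Note that $z=0$ on $[-h,0)$.

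If $t-h$ lies in $I=[t_0,t_0+\ell_k]\in\mathcal I_k$, then the definition of the children gives
$$(\xi(t),\xi(t-h))=h^2a^k\,(g(\tau),w(\tau)),\qquad\tau=5(t-h-t_0)/\ell_k-2 ,$$
and Lemma 4.1 applies. If $t-h\notin U$, then $\xi(t)=\xi(t-h)=0$, and we use $W(x,y)\ge|x|_1$. In both cases,
$$W(\eta(t),\eta(t-h))-W(\xi(t),\xi(t-h))\ge|z(t)|_1-\tfrac16\mathbf 1_U(t-h)\,|z(t-h)|_1 . \tag{4.8}$$
Every positive $s\in U$ satisfies $s\ge h/2$. Hence
$$\omega(s+h)\le3\omega(s)\qquad\text{for } s\in U\cap(0,1-h]. \tag{4.9}$$

Integration by parts gives $J[y]=-y_0(0)+\int_0^1\omega y_0''\,dt$. The integrand in the residual is $(W-y_0'')_+$, and $0\le\omega\le1$. Thus
$$J[y]+\operatorname{res}(y)\ge\int_0^1\omega(t)W(\eta(t),\eta(t-h))\,dt,$$
with equality for $y=\tilde x$.

Multiply (4.8) by $\omega$ and integrate. By (4.9), the delayed term is at most half of the undelayed one. This proves (4.7) with $J[\tilde x]$ in place of $J^*$. Since $\tilde x$ is feasible and every feasible arc has zero residual, $\tilde x$ is optimal. The bounds in (H2) follow from $|\xi''|_1\le400$ and the definition of $\tilde x_0$. □

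The example lies within the scope of the optimality theory of [2]. For $(Q_b)$, the conditions of [2, Theorem 5.1] ask for a function $\lambda\ge0$ that vanishes on inactive constraints and satisfies
$$
\begin{gathered}
-(B^*\lambda)''(t)+A_0^*\lambda(t)+A_2^*\lambda(t+h)=-\nabla f,\\
B^*\lambda(0)=B^*\lambda(1)=0,\qquad (B^*\lambda)'(1)=-\nabla\varphi_0 .
\end{gathered} \tag{4.10}
$$
The term with $t+h$ is omitted for $t>1-h$. As the proof in [2] permits when $A_1=0$, only $B^*\lambda$ is differentiated.

**Corollary 4.3** *The arc $\tilde x$ satisfies these conditions with a multiplier such that $|\lambda(t)|_1=\omega(t)\le1/4$.*

**Proof** The constraints are indexed by pairs $(j,\sigma)$ with $\sigma\in\{-1,1\}^3$. They read
$$\langle\sigma,\eta(t)-\hat q_j(\eta(t-h))\rangle+\hat\gamma_j(\eta(t-h))-x_0''(t)\le0 .$$
Let $j(t)$ be the index supplied by Lemma 4.1, with $j(t)=0$ when $t-h\notin U$. By (4.4), all eight constraints $(j(t),\sigma)$ are active.

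Distribute the mass $\omega(t)$ among them so that the mean of $\sigma$ is a prescribed vector $\bar\sigma(t)\in[-1,1]^3$. Then $B^*\lambda=(\omega,0,0,0)$, which satisfies the boundary conditions and the first component of (4.10).

The other components require $\bar\sigma=0$ on $(1-h,1]$ and, for $t<1-h$, the identity of linear forms
$$\omega(t)\langle\bar\sigma(t),\cdot\rangle=\omega(t+h)\big[\langle\bar\sigma(t+h),\hat q_{j(t+h)}(\cdot)\rangle-\hat\gamma_{j(t+h)}(\cdot)\big].$$
This defines $\bar\sigma$ backward in time. The right side vanishes for $t\notin U$. For $t\in U$, (4.6) and (4.9) show inductively that $\bar\sigma(t)\in[-1/2,1/2]^3$. □

## 5. The order barrier for discrete approximations

Put $h_N=1/(2\log_22N)$.

**Theorem 5.1** *Let $p>2$, and let $b$ be an integer with $b^{p-2}\ge15000$. For the problem $(Q_b)$,*
$$E_h(N)\ \ge\ \frac{h^4}{1280\,(bN)^p}\qquad\text{for all }N\ge1\text{ and }0<h\le h_N . \tag{5.1}$$
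*In the same range, every scalar piecewise polynomial $\zeta$ of size at most $N$, continuous or not, satisfies*
$$\int_0^1|\zeta-\xi_2|\,dt\ \ge\ \frac{h^3}{80\,(bN)^p}. \tag{5.2}$$

**Proof** Let $k$ be the least integer with $b^k>N$. Then $b^k\le bN$ and $1\le k\le\log_22N$. Hence the members of $\mathcal I_k$ lie in $[h/2,1/2]$, where $\omega\ge h/4$.

Put $H=h^2a^k$. On each $I\in\mathcal I_k$, the component $\xi_2$ vanishes on the first fifth and is at least $H/2$ on the central fifth. Call $I$ *resolved* if $\zeta<H/4$ somewhere in its first fifth and $\zeta>H/4$ somewhere in its central fifth.

By (S), at most $N/2<b^k/2$ intervals are resolved. On an unresolved interval, $|\zeta-\xi_2|\ge H/4$ throughout one of these two fifths. Therefore
$$\sum_{I\in\mathcal I_k}\int_I|\zeta-\xi_2|\,dt\ge\frac{b^k}2\cdot\frac H4\cdot\frac{\ell_k}5=\frac{h^3}{80}\Big(\frac a5\Big)^k\ge\frac{h^3}{80\,(bN)^p}.$$
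The last step uses $a/5=1/(15000\,b^2)\ge b^{-p}$. This proves (5.2).

Now let $y=(y_0,\eta)$ be a piecewise polynomial arc of size at most $N$, and take $\zeta=\eta_2$. The left side of (4.7) is at most $2e(y)$. Hence
$$2e(y)\ge\frac12\cdot\frac h4\cdot\frac{h^3}{80\,(bN)^p},$$
which gives (5.1). □

**Corollary 5.2** *For every $q>2$ there are $b$ and constants $c,C>0$ such that, for the problem $(Q_b)$,*
$$cN^{-q}\le\sup_{0<h\le1}E_h(N)\le CN^{-2}\qquad(N\ge1).$$
*Moreover, if $E_h(N)\le C(h)N^{-q}$ for all $N$, then $C(h)\ge e^{c/h}$ for all sufficiently small $h$.*

**Proof** Choose $2<p<q$ and take $b$ as in Theorem 5.1. The upper bound follows from Theorems 3.1 and 4.2. The lower bound is (5.1) with $h=h_N$. For the last assertion, take $N=\lfloor2^{1/(2h)-1}\rfloor$. Then (5.1) gives $C(h)\ge c\,h^4N^{q-p}$. □

Thus two is the largest order that holds uniformly in the delay under (H1) and (H2). Since $(Q_b)$ has $A_1=0$, uniform cubic splines already attain this order on the examples that exclude every higher one.

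The proof uses only the number of times an approximant crosses a constant level. It therefore applies equally to piecewise rational functions, with numerator and denominator coefficients both counted. It is also unaffected by adding the constraint $|\eta''|_1\le400$, since $\tilde x$ satisfies this constraint and residuals can only increase.

Some restriction on $h$ is necessary in Theorem 5.1, because for each fixed $h$ the arc $\tilde x$ is itself piecewise polynomial. The number of inequalities in $(Q_b)$ grows as $p$ decreases to $2$. We do not know whether a single mapping $F$ can exclude all orders above two.

## 6. Approximation of monotone delay differential inclusions

We now consider problems in which an increase of the delayed state can only tighten the constraints, as in monotone models of economic dynamics. Let each component of $G:\mathbb R^n\to\mathbb R^n$ be the maximum of finitely many linear forms with nonnegative coefficients. Consider
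$$
(PM)\qquad
\begin{aligned}
&\text{minimize }\ \textstyle\sum_ix_i(1),\\
&x''(t)\ge G(x(t-h)),\quad x(t)\ge0,\quad x=\alpha\text{ on }[-h,0].
\end{aligned}
$$
Here $\alpha$ is continuous, nonnegative and piecewise cubic with at most $m_0$ pieces. We assume $\alpha(0)=0$ and $|\alpha|\le K$. Let $L$ be a Lipschitz constant of $G$ in the maximum norm.

The optimal arc is the solution of
$$\tilde x''(t)=G(\tilde x(t-h)),\qquad\tilde x(0)=\tilde x'(0)=0. \tag{6.1}$$
Indeed, this solution is nonnegative. Every feasible arc has $x'(0)\ge0$, so monotonicity gives $x\ge\tilde x$ successively on the intervals $[kh,(k+1)h]$. By Gronwall's inequality, $\tilde x$ is bounded independently of $h$.

Uniform bounds on the number of switchings of piecewise affine equations without delay are studied in [10]. For (6.1) there is no bound uniform in $h$, as the example below shows. However, every new generation of switchings is smoothed by two integrations, and this leads to a different rate.

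**Theorem 6.1** *There are constants $c,C>0$, depending only on $G$, $K$ and $m_0$, such that for the problem $(PM)$,*
$$E_h(N)\le C\exp(-c\log^2N)\qquad\text{for all }0<h\le1,\ N\ge1.$$

**Proof** For a continuous piecewise polynomial $z$ on an interval, let $V(z)$ be the largest number of sign changes of a linear form of $z$. Let $R$ be the number of pairwise differences of the forms defining the components of $G$. Let $Q$ be the number of linear maps obtained by selecting one form for each component.

Cut the interval at the sign changes of the $R$ differences evaluated along $z$. There are at most $RV(z)$ cuts, and between them $G(z)$ is a fixed linear map of $z$. Thus $G(z)$ has at most $RV(z)$ more pieces than $z$.

Given a linear form, cut also at the sign changes of its compositions with the $Q$ linear maps. Between the cuts, this form of $G(z)$ does not change sign. Hence $V(G(z))\le(R+Q)V(z)$. By Rolle's theorem, any second primitive $Z$ of $G(z)$ satisfies
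$$V(Z)\le(R+Q)V(z)+2. \tag{6.2}$$

Fix $m\ge1$. Cut $[0,1]$ at the multiples of $2^{-m}$ and at the points $s+jh$, where $1\le j\le m$ and $s$ is a knot of $\alpha$, including $-h$ and $0$. For each resulting interval $I$ we distinguish two cases.

- If $I-jh\not\subset[0,1]$ for some $j\le m$, let $k$ be the least such $j$. Then $I-kh$ lies in one cubic piece of $\alpha$, and we put $z_k=\alpha$ there.
- Otherwise, put $k=m$ and $z_k=0$ on $I-mh$.

For $j=k-1,\dots,1$, define $z_j$ on $I-jh$ by $z_j''(t)=G(z_{j+1}(t-h))$, with the same value and derivative as $\tilde x$ at the left endpoint. Finally, put $u(t)=G(z_1(t-h))$ on $I$.

In the first case $u=\tilde x''$ on $I$. In the second case each double integration multiplies the uniform error by at most $L4^{-m}$. So, for large $m$,
$$\|u-\tilde x''\|_\infty\le CL^m4^{-m(m-1)}\le2^{-m^2}.$$

We have $V(z_k)\le3$. By (6.2) and the count of pieces, $u$ has at most $C^m$ pieces on each $I$, of degree at most $2m+3$. There are at most $2^m+(m_0+1)m$ intervals $I$.

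The second primitive $y$ of $u$ with zero initial data therefore has size at most $C_1^m$. It differs from $\tilde x$ by at most $2^{-m^2}$, together with its first two derivatives. Thus $e(y)\le C2^{-m^2}$. Taking $m=\lfloor\log N/\log C_1\rfloor$ completes the proof. □

**Theorem 6.2** *There are a mapping $G$ with $n=3$ and histories $\alpha_h$, with $K$ and $m_0$ independent of $h$, such that for the problem $(PM)$,*
$$E_{h_N}(N)\ge\exp(-C\log^2 2N)\qquad\text{for all }N\ge1.$$

**Proof** *The waveform.* Let $\theta$ vanish on $(-\infty,0]$. Let $\theta''$ be the continuous piecewise linear function, supported on $[0,1]$, with values $0,9,0,0,-9,0$ at $0,\frac16,\frac13,\frac23,\frac56,1$. Then $\theta$ is nondecreasing and equals $1$ on $[1,\infty)$. On $[\frac13,\frac23]$ it rises linearly from $\frac14$ to $\frac34$. Put
$$\psi(s)=\big(\theta(4s)-\theta(4s-2),\ \theta(4s-1)-\theta(4s-3)\big).$$
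This curve is supported on $[0,1]$ and runs once around the boundary of the unit square. On $[\frac13,\frac5{12}]$ we have $\psi_1=1$, and $\psi_2$ rises linearly from $\frac14$ to $\frac34$.

*The map.* The function
$$\pi(s)=\psi''\big(24(s-\tfrac13)\big)+\psi''\big(24(s-\tfrac38)\big)$$
is continuous, piecewise linear and supported on $[\frac13,\frac5{12}]$. Change variable to $u=\frac14+6(s-\frac13)$. Then $\pi=\sum_jc_j(u-u_j)_+$ with $c_j\in\mathbb R^2$ and $u_j\in[\frac14,\frac34]$. Since $\pi$ vanishes for large $u$, we have $\sum c_j=\sum u_jc_j=0$. Define
$$Y(z_1,z_2)=\sum_jc_j(z_2-u_jz_1)_+ .$$
On the nonnegative quadrant, $Y$ vanishes if $z_2\le z_1/4$ or $z_2\ge3z_1/4$. It follows that $Y(\psi(s))=\pi(s)$ for all $s$.

Next we express $Y$ through differences of monotone convex functions, a device familiar from [14]. For $x=(x_0,x_1,x_2)$, put $z=(x_1-x_0,x_2-x_0)$ and
$$G_0(x)=\sum_j|c_j|_1(z_2-u_jz_1)_++M(x_0+x_1+x_2),\qquad G_i(x)=G_0(x)+Y_i(z),\quad i=1,2.$$
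Each $G_i$ is a maximum of finitely many linear forms. For large $M$, all their coefficients are nonnegative.

*The optimal arc.* For $I=[t_0,t_0+\ell]$, write $\psi_I(t)=\psi((t-t_0)/\ell)$. In this proof the children of $I$ are the two halves of $t_0+h+\ell[\frac13,\frac5{12}]$. They have length $\ell'=\ell/24$, and
$$Y(\psi_I(t-h))=(\ell')^2\sum_{I'\text{ child of }I}\psi_{I'}''(t).$$
Take $\alpha_h=(0,h^2\psi_{I^0})$ with $I^0=[-h/2,0]$. By (6.1), the pair $z=(\tilde x_1-\tilde x_0,\tilde x_2-\tilde x_0)$ solves $z''(t)=Y(z(t-h))$ with zero initial data. By the method of steps, on $[(k-1)h,kh]$ it is the sum of $2^k$ pulses $H_k\psi_I$ with disjoint interiors of supports, where
$$H_k=h^2\prod_{j=1}^k\Big(\frac h2\,24^{-j}\Big)^2=h^2(h/2)^{2k}\,24^{-k(k+1)}. \tag{6.3}$$

*Stability.* Let $y$ be an arc, and put $\varepsilon=e(y)$ and $\Delta=y-\tilde x$. Let $r$ be the integrand in the residual, so that $\int_0^1 r\le\varepsilon$.

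On $[0,h/2]$ we have $\tilde x=0$, $\Delta_i''\ge-r$ and $\Delta_i\ge-\varepsilon$. Also $\Delta_i(0)\le\varepsilon$. The mean value theorem then gives $\Delta_i'(h/2)\ge-5\varepsilon/h$.

Put $\mu(t)=\max_i\sup_{s\le t}(-\Delta_i(s))_+$. Monotonicity of $G$ gives $\Delta_i''\ge-r-L\mu$. Hence, for $t\ge h/2$,
$$\Delta_i'(t)\ge-6\varepsilon/h-L\int_0^t\mu,\qquad\mu(t)\le7\varepsilon/h+L\int_0^t\mu .$$
By Gronwall's inequality, $\Delta_i$ and $\Delta_i'$ are at least $-C\varepsilon/h$ on $[h/2,1]$. Since $\sum_i\Delta_i(1)\le\varepsilon$, we get $\Delta_i(1)\le C\varepsilon/h$. The lower bound on $\Delta_i'$ then yields
$$|\Delta_i(t)|\le C\varepsilon/h\qquad\text{on }[h/2,1]. \tag{6.4}$$

*Conclusion.* Let $h=h_N$, and let $k$ be the least integer with $2^k>N$, so that $kh\le1/2$. The function $\tilde x_1-\tilde x_0$ takes the values $0$ and $H_k$ alternately at $2^{k+1}$ points of $[h/2,1]$.

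If $y$ has size at most $N$, then by (S) some $|\Delta_i|$ is at least $H_k/4$ at one of these points. By (6.4), $e(y)\ge chH_k$. Since $k$ and $1/h$ are $O(\log2N)$, formula (6.3) gives the asserted bound. □
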